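# Minimum Expected Distortion over All Source-Channel Codes in Slow Fading: Bandwidth Expansion at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a slowly fading Gaussian channel with $b\ge1$ channel uses per source symbol, power $P$, and no channel state information at the transmitter (CSIT). Ng, Gündüz, Goldsmith and Erkip minimized the expected distortion over layered broadcast codes. We study the minimum over all codes of all block lengths when the energy $bP$ is small. If the hazard rate of the channel power gain is everywhere at least $13bP/4$, uncoded transmission is exactly optimal, both for the expected distortion and for the expectation of every convex nondecreasing cost. If $b>1$ and the fading density tends to zero at zero gain, uncoded transmission is suboptimal at every SNR. For Rayleigh fading with diversity order $L>1$ and fixed $b>1$, the largest possible improvement has order exactly $(bP)^{2L/(L-1)}$ as $bP\to0$. We find its leading constant when also $b\to\infty$. That constant is attained by a layered code in which a quantization index selects the rotations applied to copies of the quantization error.

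## I. Introduction

When a source block must be decoded within one fading block and the transmitter does not know the channel gain, one code has to serve every fading state. Ng, Gündüz, Goldsmith and Erkip [1] superimpose the layers of a successive refinement code and find the power allocation that minimizes the expected distortion. They also treat convex costs for finitely many states, and leave convex costs under continuous fading open. Their optimum is taken within one coding architecture. This paper concerns the optimum $D^*$ over all codes.

The layered problem is also solved in [2], and later work is surveyed in [3]. For $b=1$, uncoded transmission is optimal in every state [4], [5]. For $b\neq1$, hybrid digital-analog codes are given in [6], [7]. Outer bounds are given in [7], [8], and they determine the achievable distortions up to multiplicative factors. With unlimited bandwidth, [9] shows that uncoded transmission uses the least energy among codes that match its distortion at every noise level. That result does not cover codes that trade one state against another. Uncoded transmission is also optimal in some problems with fading side information [10] or correlated sources [11]. We know of no published exact value of $D^*$ for continuous fading with $b>1$.

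Let the power gain $\gamma$ have density $f$ and distribution function $F$. Uncoded transmission achieves
$$D_u=\mathrm E\Big[\frac1{1+bP\gamma}\Big].$$
For $b>1$, the CSIT lower bound $\mathrm E[(1+P\gamma)^{-b}]$ is strictly smaller than $D_u$. Under Rayleigh fading with any diversity order, the gap has order $P^2$ at low SNR. We prove two results that resolve this gap.

- **Exact minimum (Theorem 1).** If $b\ge1$ and $f\ge\frac{13}4bP(1-F)$, then $D^*=D_u$, and uncoded transmission also minimizes a class of convex costs. If $b>1$ and $f(0+)<2bPD_u$, then $D^*<D_u$.
- **Exact coding gain (Theorem 2).** Suppose $f(\gamma)\sim a\gamma^{L-1}$ near zero with $L>1$, and the hazard rate is bounded below away from zero gain. As $bP\to0$ and $b\to\infty$,
$$D^*=D_u-(1+o(1))\,\frac{(L-1)^2}{2L(L+1)}\Big(\frac{2(bP)^L}{a}\Big)^{2/(L-1)}.$$
For each fixed $b>1$, the difference $D_u-D^*$ has the same order.

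Several tools are borrowed. A noisy copy of the source is used as an auxiliary variable, as in [7], [8], [12], and the concavity in its SNR is a linearized form of Costa's inequality [13]. Posterior replicas are standard in statistical physics [14]. Bounding information along a Brownian path follows Föllmer and Lehec [15]. Our code sends a quantization error in analog form, as in [6], and its decoder resembles a transmitted-reference receiver [16].

Section II gives the model and Section III the code. Section IV derives a lower bound for arbitrary codes, which Section V applies to expected distortion and convex costs. Section VI treats diversity, using a lemma proved in the Appendix. Section VII concludes.

## II. System Model

The model is that of [1]. A block of $K$ iid $\mathcal{CN}(0,1)$ source symbols is sent in $bK$ channel uses with average power at most $P$, where $b\ge1$ is rational. The noise is iid $\mathcal{CN}(0,1)$. The fading coefficient is constant over the block and known only to the receiver. Let $D^*$ be the infimum of the expected mean squared error over all block lengths and all measurable encoders and decoders. Logarithms are natural.

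Remove the phase, separate real and imaginary parts, and put $n=2K$. The model becomes
$$Y=\sqrt x\,U+Z,\qquad x=bP\gamma,\qquad U=U(S),\qquad \mathrm E|U|^2\le n,$$
where $S\in\mathbb R^n$ and $Z\in\mathbb R^{bn}$ are independent standard Gaussian vectors. Let $g$ be the density of $x$. The best decoder has distortion $D(x)=\mathrm E|S-\mathrm E[S|Y]|^2/n$ in state $x$. Uncoded transmission, $U=(S,0)$, has distortion
$$t(x)=\frac1{1+x},\qquad\text{and we write } r(x)=1-t(x).$$

In lower bounds we may assume that $U$ is bounded. Indeed, replace $U$ by $U1_{\{|U|\le c\}}$ and approximate $\mathrm E[S|Y]$ by bounded decoders. By dominated convergence, the resulting distortions satisfy $\limsup_{c\to\infty}D_c(x)\le D(x)$. Since $D_c\le1$, this inequality can be integrated over $x$.

We write $\langle\cdot\rangle=\mathrm E[\cdot]/n$, and $|\cdot|$ for the Euclidean or Frobenius norm. For random matrices, $(A,B)=\langle\operatorname{tr}A^TB\rangle$ and $\|A\|^2=(A,A)$.

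## III. Layered Rotation Coding

Choose cumulative energies $0<p_0<\dots<p_M=1$ and thresholds $0=x_0<x_1<\dots<x_M$. Put
$$R_j=\log\Big(1+\frac{x_j^2\,p_{j-1}(p_j-p_{j-1})}{1+x_jp_j}\Big),\qquad R=\sum_{j=1}^MR_j.$$
We use the standard spherical cap estimate: the largest inner product of a fixed unit vector with $e^{nR/2+o(n)}$ independent uniform unit vectors in $\mathbb R^n$ tends in probability to $\sqrt{1-e^{-R}}$.

Quantize $S$ to the nearest word $c$ of a random codebook on the sphere of squared radius $n(1-e^{-R})$. Index the words by $(k_1,\dots,k_M)$, where $k_j$ takes $\lceil e^{nR_j/2}\rceil$ values. Let $\nu=\sqrt n\,(S-c)/|S-c|$. By the cap estimate, in probability,
$$|S-c|^2/n\to e^{-R},\qquad S\cdot\nu/n\to e^{-R/2}.$$
Draw independent Haar orthogonal matrices $O_{j,k}$ and send
$$U=\big(\sqrt{p_0}\,\nu,\ \sqrt{p_1-p_0}\,O_{1,k_1}\nu,\ \dots,\ \sqrt{p_M-p_{M-1}}\,O_{M,k_M}\nu\big).$$
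Then $|U|^2=n$, so the index takes no energy of its own.

Suppose the receiver knows $k_1,\dots,k_{j-1}$. It undoes those rotations and combines the first $j$ blocks into $\bar Y_{j-1}=\sqrt{xp_{j-1}}\,\nu+\bar Z$, with $\bar Z$ standard Gaussian. It then picks the $k$ for which $O_{j,k}\bar Y_{j-1}$ has the largest correlation with the next block. For the correct index, the normalized correlation tends to the value $\varrho>0$ given by
$$\frac1{1-\varrho^2}=1+\frac{x^2p_{j-1}(p_j-p_{j-1})}{1+xp_j}.$$
The right side increases with $x$, and wrong indices give independent uniform directions. Hence $k_j$ is decoded with probability tending to one when $x>x_j$.

If $x>x_M$, the receiver adds to $c$ the linear estimate of $S-c$ from $\bar Y_M$, and the distortion tends to $e^{-R}t(x)$. If $x_j<x\le x_{j+1}$, it estimates $S$ linearly from $\bar Y_j$, and the distortion tends to
$$1-e^{-R}r(xp_j)\le t(x)+(1-p_j+R)x.$$
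The normalized squared errors have second moments bounded uniformly in $n$ and $x$. These limits therefore hold in expectation, and some realization of the codebooks does at least as well as the average.

The code uses bandwidth ratio $M+1$. For smaller $b$, apply it to a fraction $(b-1)/M$ of the source and send the rest uncoded. We obtain
$$D_u-D^*\ge\min\Big\{1,\frac{b-1}M\Big\}\Big[(1-e^{-R})\int_{x_M}^\infty tg\,dx-\sum_{j=0}^{M-1}(1-p_j+R)\int_{x_j}^{x_{j+1}}xg\,dx\Big].\tag{1}$$

## IV. A Lower Bound for Arbitrary Codes

### A. Side Information

Let $U(S)$ have any dimension, finite moments of all orders, and $\langle|U|^2\rangle\le1$. Introduce $S_q=\sqrt q\,S+Z'$ with independent standard Gaussian noise $Z'$. Define
$$G(q,x)=\tfrac2nI(S;S_q,Y),\qquad I(x)=G(0,x).$$
Let $A$ be the conditional covariance of $(S,U)$ given $(S_q,Y)$, with blocks $A_{SS},A_{US},A_{UU}$. Put $D(q,x)=\langle\operatorname{tr}A_{SS}\rangle$. The derivative formulas of [17], [18] state that
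$$\begin{gathered}G_q=D,\qquad G_x=\langle\operatorname{tr}A_{UU}\rangle,\\ G_{qq}=-\|A_{SS}\|^2,\qquad G_{qx}=-\|A_{US}\|^2,\qquad G_{xx}=-\|A_{UU}\|^2.\end{gathered}\tag{2}$$
By the moment assumption, these derivatives are bounded and continuous on $q,x\ge0$.

Every positive semidefinite block matrix satisfies
$$|A_{US}|^2\le|A_{SS}|\,|A_{UU}|.\tag{3}$$
To see this, expand $\operatorname{tr}[(\operatorname{diag}(c\,\mathrm{Id},-\mathrm{Id})A)^2]\ge0$ and optimize over $c$.

With $t=1/(1+q+x)$, define
$$w=G+\log t,\qquad\delta=w+D/t-1,\qquad\sigma=\|A_{SS}-t\,\mathrm{Id}\|^2/t.$$
All three vanish for uncoded transmission. A single argument, as in $w(x)$, means $q=0$. The rate-distortion bound $G\ge-\log D$ gives $\delta\ge0$. The definitions and (2) give
$$D-t=t(\delta-w),\qquad\partial_q(w/t)=\delta,\qquad\partial_q\delta=-\sigma.\tag{4}$$
Thus a code gains through its excess information $w$ and loses through $\delta$. We will show that excess information at one SNR requires a loss at lower SNRs.

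### B. Excess Information

**Lemma 1.** For $0\le z_1\le z_2$,
$$w(z_2)\le w(z_1)+z_1^{5/2}+\int_{z_1}^{z_2}\big[2(1-r^2)\delta+r\sigma\big]\,dz.$$

*Proof.* Fix an SNR $z>0$. Put $X=\sqrt z\,U$, $\hat X=\mathrm E[X|Y]$ and $\hat S=\mathrm E[S|Y]$. Write $Z=W_1$ for a standard Brownian motion $W$ independent of $S$. Let $\mathcal F_\tau$ be generated by $S$ and by $W$ up to time $\tau$, and let $\hat X_\tau=\mathrm E[\hat X|\mathcal F_\tau]$. Define
$$m=\langle|X-\hat X|^2\rangle=r+zw',\qquad V(\tau)=\langle|\hat X-\hat X_\tau|^2\rangle,\qquad V_S=\langle|\hat S-\mathrm E[\hat S|S]|^2\rangle,$$
and put $V=V(0)$.

*1) The power constraint.* Since $X$ is a function of $S$,
$$0\le\langle|X-\hat X_0-tX|^2\rangle\le m-V-2tm+t^2z.$$
This rearranges to
$$V-r^2\le-(1-2r)zw'.\tag{5}$$

*2) Comparison of the two estimates.* The Jacobians of $\hat S$ and $\hat X$ in $Y$ are $\sqrt zA_{US}^T$ and $zA_{UU}$. Let $\bar A=\mathrm E[A|\mathcal F_\tau]$. The Clark–Ocone formula and the Itô isometry give
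$$V_S=z\int_0^1\|\bar A_{US}\|^2d\tau,\qquad V=z^2\int_0^1\|\bar A_{UU}\|^2d\tau.$$
Apply (3) to $\bar A$ and use $\|\bar A_{SS}\|\le\|A_{SS}\|$. This gives $2V_S\le z\|A_{SS}\|^2+V/z$. Now use (5) and $\|A_{SS}\|^2-t^2=t\sigma+2t(D-t)$ to obtain
$$2(V_S-tr)\le r\sigma+2r(D-t)-(1-2r)w'.\tag{6}$$

*3) An upper bound on replica information.* Draw $S'$ from the posterior of $S$ given $Y$, independently of $(S,W)$ given $Y$. Let
$$J=\tfrac2nI(S';W|S)=\tfrac2n\big[h(S'|S)-h(S'|Y)\big].$$
Here $h(S'|Y)=h(S|Y)$, and $S'$ has mean variance $D+V_S$ per coordinate given $S$. Hence $J\le I(z)+\log(D+V_S)$. Bound the logarithm by its tangent at $t(1+r)$, then use (6) and (4):
$$\begin{aligned}2t(1+r)\big[J-\log(1+r)\big]&\le2t(1+r)w+2(D-t)+2(V_S-tr)\\&\le2(1-r^2)\delta+r\sigma-(1-2r)w'.\end{aligned}\tag{7}$$

*4) A lower bound on replica information.* Put $X'=\sqrt z\,U(S')$, $s=1-\tau$ and $\lambda=1/(1+rs)$. Consider
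$$T=X'\cdot\int_0^1\lambda\,dW-\int_0^1\lambda\hat X_\tau\cdot dW-\frac12\int_0^1\lambda^2|X'-\hat X_\tau|^2d\tau.$$
If $W$ is made independent of $(S,S')$, then $e^T$ is a stochastic exponential and has mean at most one. The Donsker–Varadhan inequality therefore gives $J\ge2\langle T\rangle$ under the true law.

Under the true law, the first term has mean $\mathrm E[\hat X\cdot\int\lambda\,dW]=nm\int\lambda\,d\tau$, by the Clark–Ocone formula. The second has mean zero, and $\langle|X'-\hat X_\tau|^2\rangle=m+V(\tau)$. Thus
$$J\ge\int_0^1\big[2\lambda m-\lambda^2(m+V(\tau))\big]d\tau.\tag{8}$$

Given $S$, expand $\hat X$ in Hermite polynomials of $Z$. Let $v_k$ be the mean square of the degree-$k$ part, divided by $n$. Then
$$V(\tau)=\sum_{k\ge1}v_k(1-\tau^k),\qquad\sum_{k\ge1}kv_k=z^2\|A_{UU}\|^2=r^2-z^2w''.$$
Since $1-\tau^k\le s^2+ks(1-s)$, inequality (5) gives
$$V(\tau)\le sr^2-s^2(1-2r)zw'-s(1-s)z^2w''.$$
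Substitute this in (8). The terms free of $w'$ and $w''$ integrate to $\log(1+r)$. Comparing with (7), we get
$$\alpha w'+\kappa w''\le2(1-r^2)\delta+r\sigma,\tag{9}$$
where
$$\alpha=1-2r+2r(1+r)\int_0^1\lambda^2\big[1+2rs+(1-2r)s^2\big]ds,\qquad\kappa=2zr(1+r)\int_0^1\lambda^2s(1-s)\,ds.$$

*5) Integration.* We claim that $\alpha-\kappa'\ge1$. The function $\lambda$ decreases in $z$, and
$$\frac d{dz}\big[zr(1+r)\big]=2r(1+r-r^2)\le2r(1+r).$$
With the positive weight $\omega=1-2s+3s^2+2rs(1-s)$, it follows that
$$\alpha-\kappa'\ge1-2r+2r(1+r)\int_0^1\lambda^2\omega\,ds.$$
By Hölder's inequality,
$$(1+r)\int\lambda^2\omega\ \ge\ (1+r)\frac{(\int\omega)^3}{(\int\omega/\lambda)^2}=\frac{(1+r)(1+r/3)^3}{(1+11r/12+r^2/6)^2}.$$
The numerator has coefficients $1,2,\frac43,\frac{10}{27},\frac1{27}$. The denominator has coefficients $1,\frac{11}6,\frac{169}{144},\frac{11}{36},\frac1{36}$. The ratio is therefore at least one, which proves the claim.

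Let $v=\max(w',0)$, a Lipschitz function. Where $v>0$, the left side of (9) is at least $(\kappa v)'+v$. Where $v=0$, we have $(\kappa v)'+v=0$ almost everywhere, while the right side of (9) is nonnegative. So, almost everywhere,
$$(\kappa v)'+v\le2(1-r^2)\delta+r\sigma.$$
Finally, $\kappa\le zr$ and $v\le r$, so $0\le\kappa v\le z^{5/2}$. Integrating from $z_1$ to $z_2$ proves the lemma. ∎

### C. Averaging over the Side Information

The term $\sigma$ need not be small at $q=0$, but (4) controls its integral over $q$. Define
$$\psi(x)=\frac{1+3x/2}{(1+x)^2},\qquad k(x)=\frac{1+x}{1+2x},\qquad\epsilon(x)=\max(w(x),0)+\tfrac12x\delta(x)+6x^{5/2}.$$
Note that $\psi\le1$, $\epsilon(0)=0$ and $t/k=1-r^2$.

**Lemma 2.** For every integrable weight $g\ge0$ and every $x_1\ge0$,
$$\int_{x_1}^\infty(t-D)g\,dx\le\epsilon(x_1)\int_{x_1}^\infty g\,dx-\int_{x_1}^\infty t(y)\delta(y)\Big[g(y)-\frac3{k(y)}\int_y^\infty\psi g\,dx\Big]dy.\tag{10}$$

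*Proof.* For $p>1$, the encoder $(\sqrt{1-1/p}\,S,\ U/\sqrt p)$ satisfies the power constraint. At SNR $py$, its output is the observation with parameters $((p-1)y,y)$. Write $w_p(y),\delta_p(y),\sigma_p(y)$ for the values at that point.

Apply Lemma 1 to this encoder between $px_1$ and $px$. Using $1-r(py)^2\le t(y)/k(y)$ and $r(py)\le py\,t(y)/k(y)$, we get
$$w_p(x)\le w_p(x_1)+(px_1)^{5/2}+\int_{x_1}^x\frac{t(y)}{k(y)}\big[2p\delta_p+p^2y\sigma_p\big]dy.$$
By (4), $w/t$ is nondecreasing and concave in $q$. Hence
$$w_p(x)\ge\frac{(1+x)w(x)}{1+px},\qquad w_p(x_1)\le\max(w(x_1),0)+(p-1)x_1\delta(x_1).$$

Average over $p>1$ with density $3p^{-4}$. Under this density, $p$ has mean $3/2$ and $p^{5/2}$ has mean $6$. Since $\partial_p\delta_p=-y\sigma_p$ and $0\le\delta_p\le\delta(y)$,
$$\int_1^\infty3p^{-4}\big[2p\delta_p+p^2y\sigma_p\big]dp=-3\int_1^\infty\partial_p\big(p^{-2}\delta_p\big)dp=3\delta(y).$$
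Jensen's inequality now gives
$$\frac{(1+x)w(x)}{1+3x/2}\le\epsilon(x_1)+3\int_{x_1}^x\frac{t\delta}k\,dy$$
when $w(x)>0$, and the same inequality is trivial otherwise. Insert it in $t-D=tw-t\delta$, integrate against $g$, and exchange the order of integration. All terms are finite because $0\le\delta(x)\le2x$. ∎

## V. Optimality of Uncoded Transmission

### A. Expected Distortion

**Theorem 1.**

(a) Let $b\ge1$, and suppose
$$k(y)g(y)\ge3\int_y^\infty\psi g\,dx\quad\text{for almost every }y>0.\tag{11}$$
Then $D^*=D_u$. More generally, every code satisfies $\mathrm E[\chi(x)D(x)]\ge\mathrm E[\chi(x)t(x)]$ for every bounded nonincreasing $\chi\ge0$.

(b) Condition (11) holds if $f\ge\frac{13}4bP(1-F)$ almost everywhere. It also holds under Rayleigh fading with mean power gain $\bar\gamma$ if $bP\bar\gamma\le1/3$.

(c) If $b>1$, and $f(0+)$ exists and is less than $2bPD_u$, then $D^*<D_u$.

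*Proof.* (a) Condition (11) is preserved when $g$ is multiplied by $\chi$. Apply Lemma 2 to the weight $\chi g$ with $x_1=0$.

(b) Direct calculation gives
$$\frac{\psi(y)}{k(y)}=1+\frac{y(1-2y^2)}{2(1+y)^3}\le\frac{29}{27}.$$
Since $\psi$ is decreasing,
$$\frac3{k(y)}\int_y^\infty\psi g\le\frac{13}4\int_y^\infty g.\tag{12}$$
This proves the first assertion.

For the second, note that $3\psi\le3k-k'$. This inequality is equivalent to $3y(1-2y^2)(1+2y)\le2(1+y)^2$, which is trivial for $y^2\ge1/2$ and follows from $4y^2\le y+2$ otherwise. If $bP\bar\gamma\le1/3$, then $g(y+u)\le g(y)e^{-3u}$. Hence
$$3\int_y^\infty\psi g\le g(y)\int_0^\infty e^{-3u}(3k-k')(y+u)\,du=g(y)k(y).$$

(c) In (1), take $M=1$ and $p_0=1-\varepsilon$. Divide the bracket by $\varepsilon x_1^2$, let $\varepsilon\to0$, and then let $x_1\to0$. The limit is $D_u-g(0+)/2$, which is positive. ∎

A log-concave density has a nondecreasing hazard rate, so it satisfies $f\ge f(0+)(1-F)$. For such densities and $b>1$, *uncoded transmission is optimal at some positive power if and only if $f(0+)>0$.* It is then optimal whenever $bP\le\frac4{13}f(0+)$.

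Under Rayleigh fading, put $\zeta=1/(bP\bar\gamma)$ and let $E_1$ be the exponential integral. Then, for every $b\ge1$,
$$D^*=\zeta e^\zeta E_1(\zeta)\qquad\text{when }bP\bar\gamma\le1/3.$$
For $b>1$, this formula fails once $e^\zeta E_1(\zeta)>1/2$, which numerically includes all $bP\bar\gamma\ge0.78$.

For comparison, a layer of the scheme in [1] with gain $\gamma_i$ and power $P_i$ carries at most $\gamma_iP_i$ nats per channel use. Its expected distortion under Rayleigh fading is therefore at least $1-bP\bar\gamma/e$. At $bP\bar\gamma=1/3$ this bound is $0.877$, whereas $D^*\approx0.786$.

### B. Convex Distortion Cost Function

Assume (11), and let $\phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. We have $\phi(D)\ge\phi(t)+\phi'_+(t)(D-t)$, and $\chi(x)=\phi'_+(t(x))$ is admissible in Theorem 1. Hence uncoded transmission minimizes $\mathrm E[\phi(D)]$ over all codes.

The same holds for the cost $\mathrm E[D]+\varphi\,\mathrm{VAR}[D]$ of [1] when $0\le\varphi\le1/2$. This cost is convex, and its gradient at $D=t$ is the admissible weight $\chi=1+2\varphi(t-D_u)$.

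## VI. Rayleigh Fading with Diversity

With diversity order $L>1$, the density is $f(\gamma)=a\gamma^{L-1}e^{-L\gamma/\bar\gamma}$, where $a=(L/\bar\gamma)^L/\Gamma(L)$. By Theorem 1(c), coding helps at every SNR when $b>1$. To find how much it helps at low SNR, we need an inequality with a sharp constant. Put $\beta(x)=1-I'(x)$, which is nonnegative and nondecreasing.

**Lemma 3.** Consider a sequence of bounded encoders of arbitrary dimensions and a sequence of SNRs $x\to0$, with $\beta(2x)\le Cx$ for a constant $C$. Then
$$\frac{\beta(x)}x\ge\Big(\frac{1-D(x)}x\Big)^2-o(1).$$

The proof is in the Appendix. The hypotheses of the next theorem hold for the density above, since it is log-concave.

**Theorem 2.** Suppose $f(\gamma)\sim a\gamma^{L-1}$ as $\gamma\downarrow0$, with $a>0$ and $L>1$. Suppose also that for each $\gamma_1>0$ there is $c>0$ such that $f\ge c(1-F)$ on $[\gamma_1,\infty)$. Put
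$$\xi=\Big(\frac{2(bP)^L}a\Big)^{1/(L-1)},\qquad\Delta=\frac{(L-1)^2}{2L(L+1)}\,\xi^2.$$
As $bP\to0$, the following hold.

(a) $D_u-D^*\le(1+o(1))\Delta$, uniformly in $b\ge1$.

(b) If also $b\to\infty$, then $D_u-D^*=(1+o(1))\Delta$.

(c) If $b>1$ is fixed, then $\liminf(D_u-D^*)/\Delta>0$.

*Proof.* Since $\xi/(bP)\to0$, we have $g(u\xi)\to2u^{L-1}$ uniformly for bounded $u>0$.

*Achievability.* In (1), take $x_j=j\xi/M$ and $p_j=((j+1)/(M+1))^{L-1}$. Divide the bracket by $\xi^2$, let $bP\to0$, and then let $M\to\infty$. With $p(u)=u^{L-1}$, the limit is
$$\int_0^1u^2p\,dp-\int_0^12u^L(1-p)\,du=\frac{L-1}{2L}-\frac{L-1}{L(L+1)}=\frac{(L-1)^2}{2L(L+1)}.$$
This proves the lower bound in (b). A fixed large $M$ proves (c).

*Converse.* Take any sequence of bounded encoders with $bP\to0$, and put $u_*=8^{1/(L-1)}$. Choose $\gamma_1$ so that $f\ge a\gamma^{L-1}/2$ on $(0,\gamma_1]$. Then $g\ge8$ on $[u_*\xi,bP\gamma_1]$. Together with the tail hypothesis, this gives, for small $bP$,
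$$g(y)\ge8\int_y^\infty g\qquad\text{for all }y\ge u_*\xi.$$
By (12), the bracket in (10) is at least $4\int_y^\infty g$ on this range.

Let $y_0$ be a fixed multiple of $\xi$ with $y_0\ge u_*\xi$, and let $x_1$ minimize $\delta$ on $[y_0,2y_0]$. Then $\frac12x_1\delta(x_1)\le\int_{y_0}^{2y_0}\delta$. The part of this integral above $x_1$ is absorbed by the last term of (10). Below $x_1$, use $t-D\le x^2/2-t\delta$. We obtain
$$D_u-\mathrm E[D]\le\max(w(x_1),0)+\int_{y_0}^{x_1}\delta\,dx-\int_0^{x_1}tg\delta\,dx+o(\xi^2).\tag{13}$$
Put $y_*=4u_*\xi$. After passing to a subsequence, one of two cases holds throughout.

Suppose first that $\beta(y_*)>5y_*$, and take $y_0=2y_*$. Since $w'=r-\beta$,
$$w(x)\le x^2/2-5y_*(x-y_*)<0\qquad\text{on }[2y_*,4y_*].$$
Also $tg\ge1$ on this interval. So the right side of (13) is at most $o(\xi^2)$.

Suppose instead that $\beta(y_*)\le5y_*$, and take $y_0=u_*\xi$. For fixed $u\in(0,2u_*]$, put $x=u\xi$ and $\pi(u)=(1-D(x))/x$. Since $D(x)\ge e^{-x}$, we have $0\le\pi\le1$. Lemma 3 applies at $x$ and gives
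$$w'(x)\le x\big(1-\pi^2+o(1)\big).$$
Because $w'\le x$, the error term can be taken in $[0,1]$, and dominated convergence applies to it. Moreover $w=O(\xi^2)$ on this range, so $\delta=x(1-\pi)+O(\xi^2)$. Thus (13) becomes
$$\frac{D_u-\mathrm E[D]}{\xi^2}\le\int_0^{x_1/\xi}u\Big[1-\pi^2-\big(2u^{L-1}-1_{\{u\ge u_*\}}\big)(1-\pi)\Big]du+o(1).$$
For $u\ge1$, the coefficient subtracted from $1+\pi$ is at least $2$, so the bracket is nonpositive. For $u<1$, the bracket equals $(1-u^{L-1})^2-(\pi-u^{L-1})^2$. The integral is therefore at most
$$\int_0^1u(1-u^{L-1})^2du=\frac{(L-1)^2}{2L(L+1)}.$$
This proves (a) and completes (b). ∎

For example, $L=2$ gives $\Delta=(bP\bar\gamma)^4/48$. The asymptotically optimal allocation has a simple form: a receiver at SNR $x<\xi$ can undo the rotations on a fraction $g(x)/2$ of the energy.

## VII. Conclusions

We studied the expected distortion problem of [1] without restricting the code, for $b\ge1$ and small energy per source symbol. Under a hazard rate condition, the minimum is exactly that of uncoded transmission, and the same holds for a class of convex costs. With diversity and $b>1$, coding gives a strict improvement. We found its order at low SNR for each such $b$, and its leading constant as $b\to\infty$.

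The exact threshold for Rayleigh fading remains open: for $b>1$, uncoded transmission is optimal when $bP\bar\gamma\le1/3$ and suboptimal when $bP\bar\gamma\ge0.78$. The constant in Theorem 2 for fixed $b$, and the value of $D^*$ at high SNR or for $b<1$, are also not determined here.

## Appendix: Proof of Lemma 3

Fix $\eta>0$. Let $\|\cdot\|_1$ denote the expected nuclear norm divided by $n$. Let $T_\Lambda$ clip the singular values of a matrix at $\Lambda$. This map is the Frobenius projection onto the operator norm ball of radius $\Lambda$, so it is 1-Lipschitz.

*1) Choice of the side information.* Put $q=\theta x$ with $\theta\ge1$. A bar will denote the average over $x'\in[0,x]$ of a quantity evaluated at $(q,x')$.

We have $G(q,x)\le I(x)+\log(1+q)$. Since $\partial_qe^G=De^G\ge1$, we also have
$$G(q,2x)\ge I(2x)+\log(1+qe^{-2x})\ge I(2x)+\log(1+q)-2qx.$$
Concavity in $x$ then gives $G_x(q,x)\ge I'(2x)-2q$. By (2),
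$$\overline{\|A_{UU}\|^2}\le(C+2)\theta.$$

By (4), $\int_0^\infty\sigma(q,x')\,dq\le\delta(x')\le2x'$, so $\int_1^\infty\bar\sigma\,d\theta\le1$. For any fixed $\Theta>1$, we can therefore choose $\theta\in[1,\Theta]$ such that
$$\theta\,\overline{\|A_{SS}-\mathrm{Id}\|^2}\le1/\log\Theta+o(1).$$

Let $Q$ project onto the right singular vectors of $A_{US}$ whose singular values exceed $\Lambda$. Then $|Q|\le|A_{US}Q|/\Lambda$. Inequality (3) gives $|A_{US}Q|^2\le|A_{UU}|(|Q|+|A_{SS}-\mathrm{Id}|)$, and hence
$$|A_{US}Q|^2\le|A_{UU}|^2/\Lambda^2+2|A_{UU}|\,|A_{SS}-\mathrm{Id}|.$$
Choose $\Theta$ and then $\Lambda_0$ large, depending only on $C$ and $\eta$. By the Cauchy–Schwarz inequality, for all $\Lambda\ge\Lambda_0$,
$$\overline{(A_{US},\,A_{US}-T_\Lambda A_{US})}\le\overline{\|A_{US}Q\|^2}\le\eta+o(1).\tag{14}$$

*2) A bounded matrix independent of the noise.* Let $Y_1,Y_2,\dots$ be channel outputs at SNR $x$ with independent noises. Put $\mathcal O_j=(S_q,Y_1,\dots,Y_j)$ for $0\le j\le\lceil x^{-1/2}\rceil$. Every such observation $\mathcal O$, and every degraded version of it, satisfies
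$$\tfrac2nI(S;\mathcal O)\le\iota:=q+x\lceil x^{-1/2}\rceil=o(1).$$
Let $A(\mathcal O)$ be the conditional covariance given $\mathcal O$, and put $H(\mathcal O)=A_{US}A_{SS}^{-1/2}$. Then $HH^T\preceq A_{UU}$, so $\|H\|\le1$.

The maximum entropy bound gives $\langle-\log\det A_{SS}\rangle\le\iota$. Together with $\langle\operatorname{tr}A_{SS}\rangle\le1$ and $(\sqrt s-1)^2\le s-1-\log s$, this yields $\|A_{SS}^{1/2}-\mathrm{Id}\|^2\le\iota$. Hence, whenever $\mathcal O$ is a degraded version of $\mathcal O'$,
$$\|A_{US}(\mathcal O)-H(\mathcal O)\|_1\le\sqrt\iota,\qquad\big\|A_{US}(\mathcal O)-\mathrm E[A_{US}(\mathcal O')|\mathcal O]\big\|_1\le\sqrt\iota.\tag{15}$$
For the second bound, note that the difference is the conditional cross-covariance of $\mathrm E[U|\mathcal O']$ and $\mathrm E[S|\mathcal O']$. Their normalized mean squares are at most $1$ and $\iota$.

Let $\ell=\lceil2/\eta\rceil$ and $T_*=T_{2^\ell\Lambda_0}$. Put $H_j=H(\mathcal O_j)$ and
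$$\phi_j=2(T_*H_j,H_j)-\|T_*H_j\|^2\in[0,1].$$
The projection property and (15) give
$$\begin{aligned}\phi_{j+1}&\ge2(T_*H_j,H_{j+1})-\|T_*H_j\|^2+\|T_*H_{j+1}-T_*H_j\|^2\\&\ge\phi_j+\|T_*H_{j+1}-T_*H_j\|^2-o(1),\end{aligned}$$
uniformly in $j$. Some $j$ has $\phi_{j+1}-\phi_j\le\sqrt x$. Fix this $j$, so that $\|T_*H_{j+1}-T_*H_j\|=o(1)$.

For $\Lambda_i=2^i\Lambda_0$ we have $\sum_{i=1}^\ell\Lambda_i\max(s-\Lambda_i,0)\le2s^2$. So some $\Lambda=\Lambda_i$ satisfies $\Lambda\|H_{j+1}-T_\Lambda H_{j+1}\|_1\le\eta$.

Set $\Pi=T_\Lambda H_j$, and regard $Y_{j+1}$ as the actual output $Y=\sqrt x\,U+Z$. Then $(S,S_q,\Pi)$ is independent of $Z$. Since $T_\Lambda T_*=T_\Lambda$,
$$\|\Pi-T_\Lambda H_{j+1}\|=o(1).\tag{16}$$
Matrices with $n$ columns satisfy $\|\cdot\|_1\le\|\cdot\|$. So (15) and (16) give, for $\mathcal O=(S_q,Y)$ and uniformly for its degraded versions,
$$\big\|A_{US}(\mathcal O)-\mathrm E[\Pi|\mathcal O]\big\|_1\le\eta/\Lambda+o(1).\tag{17}$$

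*3) An approximate isometry.* Let $\Psi$ be $\Pi$ or $\Pi\Pi^T$, and let $\mathcal O$ be $Y$ or $(S_q,Y)$. Put $\hat\Psi=\mathrm E[\Psi|\mathcal O]$ and $N=\mathrm E[\Psi^TZ|\mathcal O]$. The Jacobian of $N$ in $Y$ is $\hat\Psi^T+\sqrt x\,\mathrm{Cov}(\Psi^TZ,U|\mathcal O)$. Gaussian integration by parts in $Z$ gives
$$\langle|N|^2\rangle=\langle Z\cdot\Psi N\rangle=\|\hat\Psi\|^2+\sqrt x\,\big\langle(U-\mathrm E[U|\mathcal O])\cdot\hat\Psi\Psi^TZ\big\rangle=\|\hat\Psi\|^2+o(1).\tag{18}$$
The last step uses that $\hat\Psi$ has bounded operator norm and that $\langle|\Psi^TZ|^2\rangle=\|\Psi\|^2$ is bounded.

*4) The source estimate.* Put $B=\mathrm E[\Pi|S_q,Y]$. At each point $(q,x')$ with $x'\le x$, inequality (17) and Jensen's inequality give
$$(A_{US},T_\Lambda A_{US})\le\|B\|\,\|A_{US}\|+\eta+o(1).$$
Average over $x'$ and add (14). This gives $\overline{\|A_{US}\|^2}\le\|B\|^2+4\eta+o(1)$.

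Let $\Xi=(\mathrm E[S|S_q,Y]-\mathrm E[S|S_q])/\sqrt x$. By (2), $\langle|\Xi|^2\rangle=\overline{\|A_{US}\|^2}$. Integration by parts and (17) give
$$\langle\Xi\cdot\Pi^TZ\rangle=(A_{US}(q,x),B)\ge\|B\|^2-\eta-o(1).$$
Combining these bounds with (18),
$$\big\langle|\Xi-\mathrm E[\Pi^TZ|S_q,Y]|^2\big\rangle\le6\eta+o(1).$$
Now condition on $Y$. We have $\mathrm E[\Xi|Y]=\mathrm E[S|Y]/((1+q)\sqrt x)$ and $\langle|\mathrm E[S|Y]|^2\rangle=1-D(x)$. With $B_0=\mathrm E[\Pi|Y]$, another use of (18) gives
$$\sqrt{(1-D(x))/x}\le\|B_0\|+\sqrt{6\eta}+o(1).\tag{19}$$

*5) The signal estimate.* Put $\hat U=\mathrm E[U|Y]$ and $\Sigma=\mathrm E[\Pi\Pi^T|Y]$. The power constraint gives $\beta(x)\ge\langle|\hat U|^2\rangle$. Expand $\langle|\hat U-\sqrt x\,\mathrm E[\Pi\Pi^TZ|Y]|^2\rangle\ge0$, integrate by parts, and use (18):
$$\beta(x)/x\ge2(A_{UU}(Y),\Sigma)-\|\Sigma\|^2-o(1).$$
Further conditioning reduces the expected covariance, so
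$$A_{UU}(Y)\succeq\mathrm E\big[A_{UU}(\mathcal O_{j+1})\,\big|\,Y\big]\succeq\mathrm E\big[(T_\Lambda H_{j+1})(T_\Lambda H_{j+1})^T\,\big|\,Y\big].$$
By (16), $(A_{UU}(Y),\Sigma)\ge\|\Sigma\|^2-o(1)$. Finally, $\Sigma\succeq B_0B_0^T$, and $B_0$ has rank at most $n$. Therefore
$$\beta(x)/x\ge\|\Sigma\|^2-o(1)\ge\|B_0\|^4-o(1).$$
Combine this with (19), let $x\to0$, and then let $\eta\to0$. ∎
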